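# The Choice of Uncertainty Metric in Pipelines: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the cost of choosing the best $k$ outputs of a pipeline to inspect depends on the function that measures uncertainty. Dalvi, Parameswaran and Rastogi, who introduced the problem, treat variance, misclassification error and entropy as interchangeable. We show that they are not computationally interchangeable, and we classify all concave metrics. Under the Exponential Time Hypothesis, the problem on trees has a fully polynomial approximation scheme if and only if the metric is a polynomial. For trees of depth $d$ and a metric of degree $r$, the best possible running time is $(n/\varepsilon)^{\Theta(\min(d,r))}$, where non-polynomials have degree $\infty$. The same line separates the metrics for which one extra query lets an efficient algorithm match the optimum from those for which $n^{0.99}$ extra queries do not.

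## 1 Introduction

A pipeline of machine-learned operators produces outputs whose errors are correlated through their lineage. Dalvi, Parameswaran and Rastogi [4] asked which $k$ outputs a human should check in order to minimize the expected uncertainty that remains. In their model, an output that is correct with probability $p$ has uncertainty $f(p)$. They work with the $\mathbf L^2$ metric $p(1-p)$, and argue that the $\mathbf L^1$ metric $\min(p,1-p)$ or entropy would give solutions of similar quality.

This leaves a different question: *for which metrics can a near-optimal set of queries be found efficiently?* General dags are already intractable [4], so we consider trees. An example shows why the answer might depend on $f$.

**Example 1.1.** *An extractor finds three names on one webpage, with confidences $0.1,0.5,0.6$, and three on another, with confidences $0.2,0.3,0.7$. Suppose queries elsewhere leave a page correct with probability $t$. Under $\mathbf L^2$, its names have total uncertainty $1.2t-0.62t^2$, whichever page it is. Two numbers thus summarize a page in every context. Under $\mathbf L^1$ these two numbers are not enough: at $t=1$ the pages have uncertainties $1.0$ and $0.8$.*

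The failure of one kind of summary does not make a problem hard. Indeed, each edge of the tree carries a single bit, and the objective can be evaluated in polynomial time for every metric. Our main result is that *every* non-polynomial metric nevertheless lets the top of a tree pass many independent numbers to the bottom through one edge. This is enough to encode arbitrary constraint satisfaction problems. We complement the reduction with algorithms whose exponents match it up to a constant factor.

| Metric | $(1+\varepsilon)$-approximation, TREE($d$) | $(1+\varepsilon)$-approximation, TREE | Matching the best $k$ queries in PTIME, TREE |
|---|---|---|---|
| Polynomial of degree $r$ | $(n/\varepsilon)^{\Theta(\min(d,r))}$ | FPTAS | $k+1$ queries suffice |
| Any other ($\mathbf L^1$, entropy, …) | $(n/\varepsilon)^{\Theta(d)}$ | No FPTAS | $k+n^{1-\alpha}$ do not suffice |

Table 1: Summary of results. Lower bounds assume ETH, and $\alpha>0$ is any constant.

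### 1.1 Related Work

The closest work is [4]. For $\mathbf L^2$, it gives a linear-time algorithm for one query on trees, using sums of squares like those in Example 1.1. At depth two it gives a weakly polynomial algorithm, and a way to match the best $k$ queries with $2k$ queries. For deeper trees it lists only exhaustive search, and it gives no lower bound for trees.

Krause and Guestrin [8] solve observation selection on chains and prove it $\mathsf{NP}^{\mathsf{PP}}$-hard on polytrees, where even evaluating the objective is $\#\mathsf P$-hard. Mahalanabis and Štefankovič [9] give an FPTAS for squared error in Gaussian free fields of bounded treewidth. Radovilsky and Shimony [12] give an additive scheme for binary tree networks whose tests have no false positives, with the largest posterior as the reward. Like them, we track the probability that all queries in a subtree are negative. Mishra et al. [10] study epidemic testing, which on trees has the same probabilistic model as ours, with the entropy of the outbreak size as objective. They prove hardness for general networks and give a greedy heuristic for trees. We know of no earlier classification of metrics by the complexity of selecting observations.

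Several of our tools are standard. These are trimming the states of a dynamic program [13], optimizing over a tree decomposition [2], and grouping the variables of a formula into blocks [3]. Lemma 5.1 adapts the classical description of finite-dimensional translation-invariant spaces [1], together with a zero-counting argument that goes back to Pólya [11].

## 2 Problem Statement

**Execution Tree:** We use the model of [4]. Each node $v$ of a rooted tree has a rational probability $p(v)$ and an independent bit $X(v)$ that equals 1 with that probability. The node is *correct*, written $Y(v)=1$, if the bits of $v$ and all its ancestors are 1. A query reveals $Y(l)$ for a leaf $l$, and it *fires* if the answer is 1.

TREE is the class of all such trees. TREE($d$) consists of those with at most $d$ nodes on any root-to-leaf path. Leaves have rational weights $w_l\ge0$, although our lower bounds hold with equal weights. We write $n$ for the bit length of an instance.

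**Uncertainty Metrics:** A *metric* is a nonzero continuous concave function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(p)=f(1-p)$. We assume that $b$ bits of $f(p)$ can be computed in time polynomial in $b$ and the length of $p$. We assume no smoothness. Let $\deg f$ be the degree of $f$ if it is a polynomial, and $\infty$ otherwise. Concavity gives
$$f(p)\ge 2f(1/2)\min(p,1-p).\tag{1}$$

**Output Uncertainty:** Put $F(a,b)=(a+b)f(a/(a+b))$ and $F(0,0)=0$. For a set $Q$ of leaves, define
$$I_l(Q)=\sum_{\mathbf v\in\{0,1\}^Q}F\big(\Pr(Y(l)=1,Q=\mathbf v),\ \Pr(Y(l)=0,Q=\mathbf v)\big),\qquad I(Q)=\sum_l w_lI_l(Q).\tag{2}$$
Thus $I_l(Q)$ is the expected value of $f$ at the posterior probability of $l$.

The function $F$ is nonnegative, concave and homogeneous of degree one. It is therefore superadditive and nondecreasing in each argument. Superadditivity gives the principle that [4] calls *information never hurts*: observing more cannot increase $I_l$.

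Let $\mathrm{OPT}_k=\min_{|Q|\le k}I(Q)$. For a fixed metric, we consider two problems.

**Problem 1 (Approximate Best-k).** *Given a tree, $k$ and $\varepsilon\in(0,1)$, find $Q$ with $|Q|\le k$ and $I(Q)\le(1+\varepsilon)\mathrm{OPT}_k$.*

**Problem 2 (Extra Queries).** *Given a tree and $k$, find $Q$ with $I(Q)\le \mathrm{OPT}_k$, using few queries beyond $k$.*

**Evaluating the Objective:** Let $a_1,\dots,a_h=l$ be the path from the root to an unqueried leaf, and let $P_i=\Pr(Y(a_i)=1)$. Let $z_i$ be the probability, given that $a_i$ is correct, that no query fires in the subtrees of the siblings of $a_{i+1}$. Put $\bar z_i=1-z_i$ and $P_0=\bar z_0=1$.

The posterior of $l$ depends only on the largest index $i$ at which such a query fires, with $i=0$ if none does. Splitting also by the last correct node $a_m$ on the path gives
$$I_l(Q)=\sum_{i=0}^{h-1}\bar z_i\,F\Big(P_h\prod_{i<j<h}z_j,\ \ \sum_{m=i}^{h-1}(P_m-P_{m+1})\prod_{i<j\le m}z_j\Big).\tag{3}$$
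Every event of positive probability has probability at least $2^{-n}$. By (1) and (3), we can compute $I(Q)$ with exponentially small relative error in polynomial time. We ignore this error below.

## 3 Summary of main results

The Exponential Time Hypothesis (ETH) [7] states that, for some $c_0>0$, 3-SAT on $m$ variables has no $O(2^{c_0m})$-time algorithm. Throughout, constants in exponents are absolute unless we say otherwise. Multiplicative constants may depend on $f$ and on the depth bound.

**Theorem 3.1 (Dichotomy).** *There are absolute constants $c,\mu_0>0$ with the following property. Fix a metric $f$ and a depth $d$, and let $\mu=\min(d,\deg f)$.*

1. *Approximate Best-k on TREE($d$) can be solved in time $(n/\varepsilon)^{O(\mu)}$.*
2. *Under ETH, if $\mu\ge\mu_0$, it cannot be solved in time $O((n/\varepsilon)^{c\mu})$.*

*Under ETH, the problem on TREE has an FPTAS if and only if $f$ is a polynomial.*

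**Theorem 3.2 (Extra Queries).** *If $f$ is a polynomial, then on TREE a set of at most $k+1$ queries with $I(Q)\le\mathrm{OPT}_k$ can be found in polynomial time. For every other metric and every $\alpha\in(0,1)$, ETH rules this out even with $k+n^{1-\alpha}$ queries.*

The hardness is not caused by the corner of $\mathbf L^1$ or the infinite slope of entropy, since it also holds for $\sin\pi p$. On the tractable side, the metrics $1-(2p-1)^r$ realize every positive even degree $r$.

## 4 Approximation Schemes

We build a tree using two operations on *forests*, by which we mean sets of sibling subtrees. We can *merge* two forests, or *lift* a forest by placing their parent above it.

Given the queries in a forest, let $z$ be the probability that none fires when the parent is correct, and let $\bar z=1-z$. Merging, and lifting through a node of probability $p$, give the pairs
$$(z'z'',\ \bar z'+z'\bar z'')\qquad\text{and}\qquad(1-p+pz,\ p\bar z).\tag{4}$$
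The empty forest has pair $(1,0)$. A leaf is obtained by lifting $(0,1)$ if it is queried, and $(1,0)$ otherwise.

### 4.1 TREE($d$), any metric

Order the children of each node. For each node $v$, introduce variables for the pairs of four forests:

- the subtree of $v$;
- the subtrees of its earlier siblings;
- the subtrees of $v$ and its later siblings;
- the subtrees of all its siblings other than $v$.

Add a counter for the number of queries in the third forest, and a query bit if $v$ is a leaf. All variables are determined from the query bits by (4) and by addition of counters. Each rule involves only a node, its first child and its next sibling.

After each use of (4), round both coordinates up to powers of $1+\eta$, leaving zeros unchanged. The operations are multilinear with nonnegative coefficients, and each pair is computed by a formula with $O(n)$ operations. So each coordinate is overestimated by a factor of at most $(1+\eta)^{O(n)}$.

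Substitute the rounded pairs in (3). Since $F$ is monotone and homogeneous, we obtain an objective $\tilde I$ with $I\le\tilde I\le(1+\eta)^{O(n^2)}I$. A suitable $\eta=\Theta(\varepsilon/n^2)$ makes this factor at most $1+\varepsilon$, and leaves $\mathrm{poly}(n/\varepsilon)$ values for each variable.

Give each node $v$ a bag containing the variables of $v$, its ancestors, its first child and its next sibling. Join this bag to the bags of the first child and the next sibling. The bags containing any one variable are connected. Every rule and every leaf's term of $\tilde I$ lies within a bag. We therefore have a tree decomposition of width $O(d)$, and dynamic programming over it minimizes $\tilde I$ subject to the root's counter being at most $k$. Thus we have:

**Theorem 4.1.** *For every metric, Approximate Best-k on TREE($d$) can be solved in time $(n/\varepsilon)^{O(d)}$.*

### 4.2 TREE, polynomial metrics

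If $\deg f=r$, write $f(p)=\sum_{j=1}^{r-1}c_jp^j(1-p)$. Then $I=\sum_jc_jJ_j$, where $J_j=\sum_lw_l\,\mathbb E[\pi_l^j(1-\pi_l)]$ and $\pi_l$ is the posterior of $l$. The $c_j$ may be negative, but (1) gives $J_j=O(I)$. So it suffices to preserve every $J_j$ within a factor $1\pm O(\varepsilon)$.

Consider a forest and its queries, conditioned on the parent being correct. Let $q_l$ be the posterior of $l$ when no query fires. The *signature* of the query set consists of $z$, $\bar z$ and, for $1\le j<r$,
$$A_j=\sum_lw_lq_l^j,\qquad B_j=\sum_lw_lq_l^j(1-q_l),\qquad C_j=\sum_lw_l\,\mathbb E\big[\pi_l^j(1-\pi_l)\,\mathbf 1\{\text{some query fires}\}\big].$$
Merging adds the values of $A_j$, adds the values of $B_j$, and gives
$$C_j=C_j'+C_j''+z'\bar z''B_j'+z''\bar z'B_j''.$$
For lifting, put $\tau=pz/(1-p+pz)$ and $\bar\tau=(1-p)/(1-p+pz)$. Each $q_l$ is multiplied by $\tau$, so
$$(A_j,B_j,C_j)\ \mapsto\ (\tau^jA_j,\ \tau^j\bar\tau A_j+\tau^{j+1}B_j,\ pC_j).$$
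If the denominator vanishes, set $\tau=0$ and $\bar\tau=1$. This only fixes the meaning of $q_l$ on events of probability zero. A leaf is lifted from $(A_j,B_j,C_j)=(w_l,0,0)$. For the whole tree, $J_j=C_j+zB_j$.

Work bottom-up, combining the retained query sets in all ways. After each operation, keep one set for each cardinality and each cell of a geometric grid of ratio $1+\eta$ on signatures. Zero has its own cell in each coordinate. Nonzero coordinates lie between $2^{-O(rn^2)}$ and $2^{O(n)}$, so there are $(n/\eta)^{O(r)}$ cells.

Consider any query set in a forest built by $m$ operations. We claim that some retained set of the same size matches its $z,\bar z$ within a factor $(1+\eta)^m$, and its other coordinates within $(1+\eta)^{3rm^2}$. This follows by induction. The exponents for $z,\bar z$ add under (4). For the other coordinates, a merge adds at most $m-1$ to the larger exponent, and a lift adds at most $2r(m-1)$. Trimming adds one in every case.

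Take $\eta$ to be a small constant multiple of $\varepsilon/n^2$, and return the best retained set of size at most $k$. This gives:

**Theorem 4.2.** *For a polynomial metric of degree $r$, Approximate Best-k on TREE can be solved in time $(n/\varepsilon)^{O(r)}$.*

## 5 Hardness

### 5.1 The rank of a metric

If a node has posterior $t$, an unqueried child of probability $b$ has uncertainty $f(tb)$. The reduction needs this kernel to have large rank. Fix $\kappa=3/5$.

**Lemma 5.1.** *If $H\le 1+\frac12\deg f$, there are rationals $0<t_1<\dots<t_H<1$ and $b_1,\dots,b_H\in(0,1)$ for which the matrix $\big(f(\kappa t_ib_l)\big)_{i,l}$ is nonsingular.*

The proof is in Appendix A.1.

### 5.2 The reduction

An instance of $\mathrm{CSP}(D,N)$ has $D$ variables with values in $[N]=\{1,\dots,N\}$, and a list of allowed assignments for each triple of variables.

**Theorem 5.2.** *Fix $D\ge3$ and a metric with $\deg f\ge2D+4$. There are constants $k$ and $\lambda>0$, and an $N^{O(1)}$-time algorithm, with the following property for all large $N$. The algorithm maps an instance of $\mathrm{CSP}(D,N)$ to a number $I_0$ and a tree of depth $D+8$ and size at most $N^{22}$. The leaves have equal weights, of total $O(1)$. With $\omega=N^{-16}$:*

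*(a) $\mathrm{OPT}_k\le I_0+\omega/4$ if the instance is satisfiable, and $\mathrm{OPT}_k\ge I_0+3\omega/4$ otherwise.*

*(b) Every set of leaves $Q$, of any size, satisfies $I(Q)+\lambda|Q|\ge\mathrm{OPT}_k+\lambda k$.*

We describe the tree here with unequal weights. Appendices A.2–A.6 choose its parameters, prove the theorem and equalize the weights.

Let $H=D+3$, take $t_i$ and $b_l$ from Lemma 5.1, and put $b_0=1$ and $\delta=N^{-10}$. Repeat constraints so that their number is a suitable constant $E$, and put $k=H+E$. The tree has four parts.

- **Spine.** This is a path $v_1,\dots,v_H,v_{H+1}$ starting at the root. Its probabilities are set so that $\Pr(Y(v_i)=1)=x_i$. We write $x=x_{H+1}$.
- **Selectors.** For $j\le H$, the node $v_j$ has a child of small constant probability $s$, called selector $j$. Its children are leaves called *options*. Option $a$ has probability $(\theta_j+\delta a)/s$, and we call $\theta_j+\delta a$ its *strength*. There are $D$ *active* selectors, one per variable, each with options $a\in[N]$ of weight $(1+o(1))\Lambda/N$. The other three have a single option $a=0$ of weight $\Lambda$.
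- **Anchors.** The node $v_{H+1}$ has $N$ leaf children of probability $\kappa$ and weight $1/N$.
- **Constraints.** The node $v_{H+1}$ also has $E$ *constraint nodes* as children, each of probability $15/16$. Each has $N^3$ children of probability $4/5$, called *tests*, one for every assignment to its three variables. Each test has $H+1$ leaf children, called *probes*, and the probe of type $l$ has probability $b_l$. All probes together have weight $o(1)$.

A query set is *canonical* if it consists of one option from each selector and one type-0 probe below each constraint node. We say that the parents of those probes are the queried tests. A canonical set names an assignment $y$ to the variables, and a local assignment for each constraint.

The options and anchors force an optimal set to be canonical. When selector $j$ is the deepest one to fire and nothing below $v_{H+1}$ fires, the posterior of $v_{H+1}$ is close to $t_j$. The choice of option slightly changes the probability of this event. So the *distribution* of a single posterior records all of $y$. Lemma 5.1 lets us weight the probes so that each test reads just its own three coordinates.

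### 5.3 Consequences for TREE($d$) and TREE

Let $\mu=\min(d,\deg f)\ge12$ and $D=\lceil\mu/4\rceil$. Then $D+8\le d$ and $2D+4\le\deg f$.

Split the $m$ variables of a 3-CNF formula into $D$ blocks of nearly equal size. Each clause meets at most three blocks, so we obtain an equivalent instance of $\mathrm{CSP}(D,N)$ with $N=2^{\lceil m/D\rceil}$. Apply Theorem 5.2 and take $\varepsilon=N^{-17}$. An approximate solution has value $\mathrm{OPT}_k+o(\omega)$, and evaluating it decides satisfiability.

An $O((n/\varepsilon)^{c\mu})$-time algorithm would therefore solve 3-SAT in time
$$O(N^{39c\mu})+N^{O(1)}=O(2^{156cm})+2^{O(m/\mu)}.$$
This contradicts ETH when $c$ and $1/\mu$ are below suitable absolute constants. Thus we have:

**Theorem 5.3.** *Under ETH, there are absolute constants $c,\mu_0>0$ such that Approximate Best-k on TREE($d$) has no $O((n/\varepsilon)^{c\mu})$-time algorithm whenever $\mu=\min(d,\deg f)\ge\mu_0$.*

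For a non-polynomial metric we may take $d$ arbitrarily large, which excludes an FPTAS on TREE. Together with Theorems 4.1 and 4.2, this proves Theorem 3.1.

## 6 Extra Queries

**Polynomial metrics:** Run Theorem 4.2 with $\varepsilon=1/(2n)$ to obtain $Q$. If $I(Q)>0$, use (3) to find a leaf that contributes at least $I(Q)/(2n)$, and query it too. Its contribution vanishes and no other contribution increases. The remaining uncertainty is at most $(1-\frac1{2n})(1+\frac1{2n})\mathrm{OPT}_k\le\mathrm{OPT}_k$.

**Other metrics:** Suppose a polynomial-time algorithm needs only $n^{1-\alpha}$ extra queries. Place $M=N^{\lceil40/\alpha\rceil}$ copies of the tree from Theorem 5.2 under a root of probability 1, and use budget $Mk$. The copies are independent. The instance has size at most $MN^{23}$, so the algorithm returns a set $Q$ with $|Q|\le Mk+MN^{-17}$.

Let $\mathrm{OPT}_k$ refer to one copy. Summing part (b) over the copies, and using the algorithm's guarantee, we get
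$$\mathrm{OPT}_k-\lambda N^{-17}\le I(Q)/M\le\mathrm{OPT}_k.$$
By part (a), this decides $\mathrm{CSP}(D,N)$ in time $O(N^C)$, where $C$ does not depend on $D$. For large $D$ this contradicts ETH, as in Section 5.3. Theorem 3.2 follows.

## 7 Conclusion

We classified uncertainty metrics by the cost of selecting near-optimal queries in tree pipelines. Under ETH, the optimal exponent is proportional to the smaller of the depth of the tree and the degree of the metric. Misclassification error and entropy therefore admit no FPTAS, while every polynomial metric does. We leave open whether the lower bound for those two metrics can be based on $\mathsf P\ne\mathsf{NP}$ alone.

## A Proofs

### A.1 Proof of Lemma 5.1

Let $\mathcal V$ be the span of the functions $b\mapsto f(\kappa tb)$ on $(0,1)$, for $t\in(0,1)$. If $\dim\mathcal V\ge H$, some $H$ of these functions are linearly independent, and they remain so on some $H$ points. By continuity, the parameters and points can be made rational. So it suffices to show that if $\mathcal V$ is finite-dimensional, then $f$ is a polynomial and $\dim\mathcal V\ge1+\frac12\deg f$.

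**The metric is a polynomial:** Put $\Phi(y)=f(e^y)$. The translates $\Phi(\cdot+\tau)$ with $\tau<\log\kappa$ span a finite-dimensional space of distributions on $(-\infty,0)$. This space is closed. Taking difference quotients in $\tau$ repeatedly shows that it contains every derivative $\Phi^{(j)}(\cdot+\tau)$.

Choose $\tau=\log(4/7)$. A linear dependence among these derivatives gives a nonzero polynomial $P$ with $P(d/dy)\Phi=0$ on $(-\infty,\log(4/7))$. Distributional solutions of a constant-coefficient linear ODE are classical solutions [6, §3.1], and so are exponential polynomials. Hence on $(0,4/7)$ the metric agrees with a function $g$ that is real analytic on $(0,\infty)$ and satisfies $P(u\,d/du)g=0$.

Symmetry gives $g(u)=g(1-u)$ on $(3/7,4/7)$, and therefore on $(0,1)$. It follows that $f=g$ on $(0,1)$. Since $g$ is analytic at 1, the function $f(u)=g(1-u)$ has a convergent expansion $\sum_jc_ju^j$ near 0. The ODE gives $P(j)c_j=0$ for all $j$, so only finitely many $c_j$ are nonzero. By analyticity, $f$ is a polynomial on all of $[0,1]$.

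**It has many terms:** Let $r=\deg f$. The dimension of $\mathcal V$ is the number of nonzero $c_j$. Let $Z_j$ count the distinct zeros of $f^{(j)}$ in $(0,1)$. For $j<r$, Rolle's theorem gives $Z_{j+1}\ge Z_j-1$. If $c_j=0$, then $f^{(j)}$ vanishes at 0 and, by symmetry, at 1, so $Z_{j+1}\ge Z_j+1$. Since $Z_r=0$, at least half of $c_0,\dots,c_{r-1}$ are nonzero. So is $c_r$. □

### A.2 Constants of the reduction

Everything chosen in this subsection depends only on $f$ and $D$. The reduction has finitely many such rational constants built in. Asymptotic notation refers to $N\to\infty$.

Put $x=t_1/2$. Suppose all queries lie below $v_{H+1}$, and none fires with probability $\zeta$ when that node is correct. An unqueried anchor then has uncertainty
$$\varphi(\zeta)=x(1-\zeta)f(\kappa)+F\big(\kappa x\zeta,\ 1-x+(1-\kappa)x\zeta\big).$$
This formula defines a continuous concave function on $[0,\infty)$. With $t=x\zeta/(1-x+x\zeta)$,
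$$\varphi(\zeta)-\varphi(0)=(1-x+x\zeta)\big(f(\kappa t)-tf(\kappa)\big).$$
The right side is positive for $\zeta>0$. Otherwise concavity would make $f$ linear on $[0,\kappa]$, contrary to $f(0)=0$ and $f(2/5)=f(3/5)>0$. Being concave and bounded below on $[0,\infty)$, the function $\varphi$ is nondecreasing.

The sequence $\varphi(4^{-e})$ tends to $\varphi(0)$ without reaching it. Hence the integers $e\ge0$ minimizing $\varphi(4^{-e})+\lambda e$ tend to infinity as $\lambda\downarrow0$. Ties occur for only countably many $\lambda$. Fix $\lambda>0$ with a unique minimizer $E\ge\binom D3$, and put
$$z=4^{-E},\qquad \beta=\min\Big\{\tfrac12,\ \min_{l\ge1}3(1-b_l)\Big\},\qquad V=\varphi(z)+\lambda k.$$
Minimality of $E$ gives $\varphi(4z)>\varphi(z)$, and concavity then gives $\varphi((1+\beta)z)>\varphi(z)$. So there is $\gamma>0$ with
$$4\gamma\le\min\Big\{\lambda,\ \ \varphi((1+\beta)z)-\varphi(z),\ \ \min_{e\ne E}\big[\varphi(4^{-e})+\lambda e\big]-\varphi(z)-\lambda E\Big\}.\tag{5}$$

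Now make the following choices, in order.

1. For $i\le H$, set $x_i=x\big(1+z(1-t_i)/t_i\big)$. Then $1/2\ge x_1>\dots>x_H>x$.
2. Choose a positive rational $s\le\min(1/2,\gamma/H)$ that is small enough for Appendix A.4. That requirement involves only constants already fixed.
3. Choose an integer $\Lambda$ with $\Lambda xf(s/2)\ge V+3\gamma$.
4. Choose $\sigma\in(0,1/4)$ with $H\Lambda f(2\sigma)\le\gamma$.

The vector $\theta$ will lie in a fixed compact subset of the open box $\mathcal B=((1-\sigma)s,s)^H$. For large $N$, every option therefore has probability in $(1-\sigma,1)$.

### A.3 Optimal sets are canonical

**Lemma A.1.** *For large $N$, every set minimizing $I(Q)+\lambda|Q|$ is canonical.*

*Proof.* Call $I(Q)+\lambda|Q|$ the *value* of $Q$. First consider a canonical set. An unqueried option differs from the queried option of its selector with probability at most $2\sigma$. By symmetry of $f$, Jensen's inequality and the fact that information never hurts, its uncertainty is at most $f(2\sigma)$. Each anchor has uncertainty at most $\varphi(z)$, and the probes contribute $o(1)$. So the value is at most $V+\gamma+o(1)$.

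Now let $Q$ be a minimizer, so that $|Q|=O(1)$. Suppose $Q$ misses selector $j$. Each of its options has uncertainty at least $xf(s/2)$, even if $v_j$ is revealed. The value is then at least $V+3\gamma$, which is impossible. Hence $|Q|\ge H+e$, where $e$ is the number of queries below $v_{H+1}$.

Let $\zeta$ be the probability that none of these $e$ queries fires, given that $v_{H+1}$ is correct. Under this conditioning, each fails to fire with probability at least $1/4$. Harris's inequality [5] says that decreasing events of independent bits are positively correlated, so $\zeta\ge4^{-e}$. The bound improves to $\zeta\ge(1+\beta)4^{-e}$ if $Q$ contains any of the following:

- an anchor, which fails to fire with probability $2/5$;
- a probe of type $l\ge1$, which fails with probability $1-3b_l/4$;
- two leaves below one constraint node, which both fail with probability at least $\frac1{16}+\frac{15}{16}\cdot\frac1{25}=\frac1{10}$.

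If $Q$ is not canonical, then $e\ne E$, or $e=E$ and $|Q|>k$, or $e=E$ and one of these three cases occurs. In each case, (5) gives $\varphi(\zeta)+\lambda|Q|\ge V+4\gamma$.

With probability $(1-s)^H$ the bits of all selectors are 0, independently of the spine and of everything below $v_{H+1}$. For an unqueried anchor, keep only the terms of (2) in which no option fires. Monotonicity and homogeneity of $F$ show that its uncertainty is at least $(1-s)^H\varphi(\zeta)\ge\varphi(\zeta)-\gamma$.

Unqueried anchors have total weight $1-o(1)$. A non-canonical minimizer would therefore have value at least $V+3\gamma-o(1)$, a contradiction. □

### A.4 Reading the selectors

In this subsection $\theta$ is a variable, giving the strengths of the queried options in a canonical set. None of the functions defined here depends on $N$ or on which tests are queried.

Put $\theta_0=x_0=1$, and for $0\le i\le H$ define
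$$U_i=xz\prod_{j>i}(1-\theta_j),\qquad W_i=U_i+\sum_{m=i}^H(x_m-x_{m+1})\prod_{i<j\le m}(1-\theta_j),\qquad T_i=U_i/W_i.$$
Consider the event that no probe fires and that $i$ is the largest index of a firing option, with $i=0$ if there is none. As in (3), this event has probability $\theta_iW_i$, and on it $v_{H+1}$ has posterior $T_i$. For $i\ge1$, our choice of $x_i$ gives
$$W_i(0)=xz/t_i,\qquad T_i(0)=t_i.\tag{6}$$

**Probes and anchors:** A type-$l$ probe below a queried test has uncertainty $\frac34xf(b_l)$. Let $\Gamma_l(\theta)$ be the additional uncertainty it has when its test is unqueried.

To compute $\Gamma_l$, consider the query below the probe's constraint node. If it fires, the probe has posterior $\frac45b_l$. If it does not, then given that $v_{H+1}$ is correct, the constraint node is correct with probability $\frac{15}{16}\cdot\frac15\big/\frac14=\frac34$. The probe's posterior is then $\kappa b_l$ times that of $v_{H+1}$. The cases in which some queried probe fires contribute amounts independent of $\theta$. Hence
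$$\Gamma_l(\theta)=\mathrm{const}_l+\sum_{i=0}^H\theta_iW_i(\theta)\,f\big(\kappa b_lT_i(\theta)\big).\tag{7}$$
Since $f(b_0)=0$, we have $\Gamma_0>0$. An anchor's uncertainty is $\Gamma_0(\theta)$ plus a constant.

**Options:** An unqueried option of strength $q$ under selector $j$ has uncertainty
$$\Xi_j(\theta,q)=\sum_{\mathbf v\in\{0,1\}^k}\Pr(Q=\mathbf v)\,f\big(q\,\pi_{j,\mathbf v}(\theta)/s\big)>0.\tag{8}$$
Here $\pi_{j,\mathbf v}\in(0,1]$ is the posterior of the selector. It is a rational function of $\theta$, and $\Pr(Q=\mathbf v)$ is a polynomial in $\theta$.

**A point of differentiability:** Let $\mathcal R$ consist of the nonconstant functions among the $\kappa b_lT_i$, together with all the functions $\theta_j\pi_{j,\mathbf v}/s$. The latter are also nonconstant, because they are positive on $(0,s)^H$ and tend to 0 with $\theta_j$. Thus $\mathcal R$ is a finite family of nonconstant rational functions mapping $\mathcal B$ into $(0,1)$.

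Their level sets have measure zero, and a concave function has only countably many points of nondifferentiability. So we can fix $\theta^*\in\mathcal B$ such that $f$ is differentiable at $R(\theta^*)$ for every $R\in\mathcal R$.

**Lemma A.2.** *Write $\Gamma=(\Gamma_0,\dots,\Gamma_H)$. If $s$ is small enough, there are $D$ indices $j$ for which $\Gamma(\theta^*)$ and the vectors $\partial_j\Gamma(\theta^*)$ are linearly independent.*

*Proof.* Differentiate (7), using (6) and the fact that $f$ is Lipschitz on compact subsets of $(0,1)$. For $1\le j,l\le H$,
$$\partial_j\Gamma_l=\frac{xz}{t_j}f(\kappa b_lt_j)+O(s)+f(\kappa b_lT_0)\,\partial_jW_0+\kappa b_lf'(\kappa b_lT_0)\,W_0\,\partial_jT_0.$$
The constant in $O(s)$ does not depend on $\Lambda$, $\sigma$ or $\theta^*$. By Lemma 5.1, the first two terms form a nonsingular matrix when $s$ is small. Each of the last two terms forms a matrix of rank at most one. So the vectors $\partial_j\Gamma(\theta^*)$ span a space of dimension at least $H-2=D+1$. The nonzero vector $\Gamma(\theta^*)$ can therefore be extended by $D$ of them to an independent set. □

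These $D$ selectors are the active ones. We index the variables by them, and extend an assignment $y$ by zeros at the other three selectors.

### A.5 Linearizing without smoothness

Put $\Delta=\delta N=N^{-9}$. We now find a base point $\theta$ around which (7) and (8) are affine up to an error $O(\Delta^2)$.

Arbitrarily near $\theta^*$ there is a rational point at which every $R\in\mathcal R$ has nonzero gradient. Take a rational direction orthogonal to none of these gradients. This gives a short closed segment in $\mathcal B$, with rational endpoints, along which every $R$ has derivative bounded away from zero. The segment is fixed independently of $N$.

Let $h$ be a constant rational multiple of $\Delta$, large enough for the following to hold. Starting from a point $\theta$ of the segment and $q=\theta_j$, changing $q$ and each coordinate of $\theta$ by at most $\Delta$ moves every argument of $f$ in (7) and (8) by at most $h$.

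Define $\rho(u)=2f(u)-f(u-h)-f(u+h)\ge0$. Concavity gives two facts about the interval $[u-h,u+h]$. First, $f$ differs from its chord there by at most $\rho(u)$. Second, $\rho(u)$ is at most $h$ times the drop in the slope of $f$ across the interval.

Take $N^9$ equally spaced points $\theta$ on the segment. For each $R$, the values $R(\theta)$ are $\Omega(\Delta)$ apart. So the intervals $[R(\theta)-h,R(\theta)+h]$ cover any point $O(1)$ times. They lie in a fixed compact subinterval of $(0,1)$, across which the slope of $f$ drops by $O(1)$. Summing over the points and over $\mathcal R$ gives $\sum_\theta\sum_R\rho(R(\theta))=O(\Delta)$. Hence one of the points satisfies
$$\sum_{R\in\mathcal R}\rho(R(\theta))=O(\Delta^2).$$
The reduction finds such a $\theta$ by trying them all. Evaluating $f$ to within $N^{-30}$ suffices here and below, and keeps all computed coefficients rational.

Replace $f$ by its chord at each nonconstant argument in (7) and (8). The resulting rational functions have bounded first and second derivatives near the base point. Taylor's theorem gives, uniformly over assignments $y$ and options $a$,
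$$\Gamma_l(\theta+\delta y)=G_l+\delta\langle g_l,y\rangle+O(\Delta^2),\tag{9}$$
$$\Xi_j(\theta+\delta y,\theta_j+\delta a)=K_j+\delta L_j(y,a)+O(\Delta^2).\tag{10}$$
Here $G_l$ and $g_l\in\mathbb Q^D$ are bounded, $L_j$ is a linear form with bounded coefficients, and $K_j=\Theta(1)$.

Since $f$ is concave and differentiable at $R(\theta^*)$, all chords sufficiently near that point have slope close to $f'(R(\theta^*))$. Choose the segment sufficiently near $\theta^*$. Then, for large $N$, the matrix with rows $(G_l,g_l)$ is close to the matrix of full column rank in Lemma A.2. Consequently the map
$$u\ \mapsto\ \sum_{l=0}^Hu_l\,(G_l,g_l)\in\mathbb R^{D+1}\tag{11}$$
is onto, and its pseudoinverse has norm $O(1)$.

### A.6 Weights, and proof of Theorem 5.2

**Probe weights:** Let $S_i$ be the set of variables of constraint $i$. Identify a test of this constraint with $o=(i,\mathbf a)$, where the vector $\mathbf a$ is its local assignment, extended by zeros outside $S_i$. Put $\nu_o=0$ if the assignment is allowed, and $\nu_o=1$ otherwise. Using (11), compute a vector $u_o$ of norm $O(N)$ with
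$$\sum_lu_{o,l}G_l=-\delta\big(\|\mathbf a\|^2+\nu_o\big),\qquad\sum_lu_{o,l}\,g_l=2\mathbf a.$$
Give the type-$l$ probe of $o$ the weight $N^{-4}+N^{-6}u_{o,l}$. These weights are positive for large $N$, and their total over all tests is $O(1/N)$.

Recall that $\omega=N^{-6}\delta$. By (9), the saving on the probes of $o$ when $o$ is the queried test of its constraint is
$$N^{-4}\sum_l\big(G_l+\delta\langle g_l,y\rangle\big)-\omega\big(\|\mathbf a\|^2-2\langle\mathbf a,y\rangle+\nu_o\big)+O(\Delta^2).\tag{12}$$

**Option weights:** For the moment, give every option of an active selector the weight $\Lambda/N$. Consider the canonical set with assignment $y$ and tests $o_i=(i,\mathbf a_i)$.

By (10), the options of active selector $j$ contribute
$$\frac\Lambda N\Big[(N-1)K_j+\delta\sum_{a\in[N]}L_j(y,a)-\delta L_j(y,y_j)\Big]+O(\Delta^2),$$
which is affine in $y$ apart from the error term. By (9), so is the contribution of the anchors, and so is that of the probes before the savings (12) are subtracted. Therefore
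$$I(Q)=\psi_0+\sum_j\psi_jy_j+\omega\sum_{i=1}^E\big(\|\mathbf a_i\|^2-2\langle\mathbf a_i,y\rangle+\nu_{o_i}\big)+O(\Delta^2).$$
The coefficients are computable and independent of $Q$, and $\psi_j=O(\delta)$ for each active $j$.

Let $n_j$ be the number of constraints containing variable $j$. Add to the weight of option $a$ of active selector $j$ the amount
$$\xi_{j,a}=\big(\psi_ja-\omega n_ja^2\big)/K_j=O(\Delta).$$
Every unqueried option of this selector has uncertainty $K_j+O(\Delta)$. So the adjustment changes $I(Q)$ by
$$\sum_{j,a}K_j\xi_{j,a}-\sum_jK_j\xi_{j,y_j}+O(N\Delta^2).$$
This cancels the linear term and completes the squares. With $I_0=\psi_0+\sum_{j,a}K_j\xi_{j,a}$, every canonical set satisfies
$$I(Q)=I_0+\omega\sum_{i=1}^E\Big(\nu_{o_i}+\sum_{j\in S_i}(a_{i,j}-y_j)^2\Big)+O(N^{-17}).\tag{13}$$

Round the $O(N^3)$ weights to multiples of $N^{-21}$. This changes $I$ by $O(N^{-18})$, so (13) still holds. The weights have the sizes stated in Section 5.2, so Lemma A.1 applies. Canonical sets have exactly $k$ elements. Hence $\mathrm{OPT}_k$ is attained by a canonical set, and part (b) holds.

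The sum in (13) is a nonnegative integer. It is zero exactly when every local assignment is allowed and agrees with $y$. This can be achieved if and only if the instance is satisfiable, which proves part (a).

**Equal weights:** Replace each leaf of weight $mN^{-21}$ by a node of the same probability with $m$ children of probability 1, each of weight $N^{-21}$. This device is from [4]. A set of new leaves has the same value of $I$ as the set of their parents had, and is no smaller. So (a) and (b) are preserved.

The final tree has depth $H+5=D+8$. It has $O(N^{21})$ nodes, each described by $O(\log N)$ bits. The metric is evaluated only at $O(\log N)$-bit arguments and to $O(\log N)$ bits, so the construction takes time $N^{O(1)}$ with an absolute exponent. □
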